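# Bounding the consequences of dynamic treatment strategies: A coding theorem for hidden confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-valued multistage decision problem, repeated over $n$ cycles, in which hidden variables with entropy at most $h$ per cycle may influence both treatments and responses. We assume extended stability, and allow the mechanisms of doctor and patient to vary freely with time and history. The target is the consequence of applying a dynamic strategy in a randomly chosen cycle. For every observational law and fixed $h>0$ we determine its identified set to within $O(n^{-1/4}\log n)$, without positivity or stationarity. The bounds are given by a convex minimisation over a modified $G$-recursion. Suppose further that the record is stationary and ergodic, the strategies use only the current cycle, and the hidden process is exogenous, with a given stationary ergodic law of positive entropy rate. Then the limiting identified set depends on that law only through its entropy rate, and can be estimated from a single record. For strategies sustained throughout, under overlap and geometric forgetting, the worst-case width of the identified set has order $h^\tau$, for an explicit $\tau<1$.

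**Keywords:** Causal inference, common information, entropy, $G$-computation, partial identification, stability.

## 1 Introduction

A patient on long-term anticoagulation passes many times through the same routine of tests and dose adjustments. The doctor chooses each dose partly in the light of matters, such as diet or a passing illness, that never reach the file and that also affect the next test. A statistician holding the file would like to know how the patient would fare under some other rule for choosing doses.

Dawid and Didelez (2010) treat such questions as problems of inference across regimes. Their assumption of *extended stability* says that all variables other than the actions, hidden ones included, are generated in the same way in every regime. They then give two further conditions, *sequential randomization* and *sequential irrelevance*. Either of these, together with positivity, justifies the $G$-computation formula of Robins (1986). When neither can be defended, one may retreat to bounds like those of Manski (1990), but these are often very wide.

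Here we restrict only the *amount* of hidden information, measured by its entropy, and assume nothing about how it acts. We ask exactly what the observational law then implies about the consequences of dynamic strategies. We give three answers, all for finite-valued variables and for mechanisms that may depend arbitrarily on time and history.

1. For any observational law, the identified set for consequences averaged over cycles is an explicit convex set, up to an error that vanishes as the record lengthens (Theorem 3.1). The reason is that the failures of sequential randomization and sequential irrelevance, measured as information, add up to at most the hidden entropy. Conversely, any model can be compressed until its hidden entropy is essentially that sum.
2. For a stationary ergodic record, knowing the entire law of an exogenous stationary ergodic hidden process is asymptotically no better than knowing its entropy rate, supposed positive (Theorem 6.1).
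3. For a strategy sustained over the whole record, under overlap and geometric forgetting, we find the exact order of the worst-case width (Theorem 7.2).

The closest causal work is that of Jiang, Wei and Kocaoglu (2023), who introduce a bound $H(U)\le h$ on the confounder of a single treatment. They relax it to a bound on the mutual information between the treatment and a potential response. At a strictly positive law this leaves an interval of order $\sqrt h$. Our interval has order $h$, even in their setting. Long records are used to remove time-constant confounders by Blackwell and Yamauchi (2021), under a parametric treatment model, and by Arkhangelsky and Hirshberg (2023), who assume that the past recovers the relevant heterogeneity. We need neither kind of assumption, and our main concern is with confounding that does not disappear.

### 1.1 Entropy and coding

Our methods come from information theory and the theory of repeated games. Simulating a distribution with a random codebook is due to Wyner (1975) and Han and Verdú (1993); we use a high-probability form, as in Cuff (2016). Making such a simulation exact by adding a remainder is familiar from work on exact common information (Kumar, Li and El Gamal, 2014; Yu and Tan, 2020). Gossner and Vieille (2002) show that the value of a private random source in a repeated game depends only on its entropy. We borrow their device of gathering randomness in one block and spending it in the next; see also Gossner and Tomala (2007).

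Identification adds particular demands. The observational law is arbitrary and must be reproduced exactly. At the same time we must control the responses to treatments that the doctor, given what he knows, would never choose.

We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence, with natural logarithms. Their standard properties, and the Shannon–McMillan theorem, can be found in Cover and Thomas (2006). We use the maximum norm $\|\cdot\|$ on vectors, and the associated Hausdorff distance on sets. The *support function* of a compact convex set $\mathcal J$ is $v\mapsto\max_{\theta\in\mathcal J}v\cdot\theta$; it determines the set.

### 1.2 Overview

Section 2 sets out the problem. In §3 we describe the identified set, and in §4 we prove that the description is sharp. Section 5 gives a recursion for evaluating it. In §6 the law of the hidden process is supposed given, and §7 treats sustained strategies. Two auxiliary lemmas are proved in the Appendix.

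## 2 A repeated multistage decision problem

### 2.1 Cycles and mechanisms

One *cycle* produces a record
$$X=(L_1,A_1,\ldots,L_N,A_N,Y),$$
consisting of covariates, actions and a response, with values in a finite product set $\mathcal X$.

A *mechanism* $Q$ specifies a conditional distribution for each of these variables given each configuration of its predecessors. This includes configurations of probability zero. The set $\mathcal Q$ of mechanisms is compact. Let $p_Q(x)$ be the product of all the conditional probabilities along $x$, and $q_Q(x)$ the product of those for the covariates and response only. Every distribution on $\mathcal X$ is $p_Q$ for some $Q$.

A *control strategy* $e$ supplies known conditional distributions for the actions. Write $e(x)$ for their product along $x$. For a loss $k:\mathcal X\to[0,1]$, the consequence of $e$ under mechanism $Q$ is
$$g(Q)=\sum_x q_Q(x)\,e(x)\,k(x).\tag{1}$$

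### 2.2 Hidden variables

We observe $n$ cycles, and write $\bar X_i=(X_1,\ldots,X_i)$. A hidden variable $U_i$ is generated before cycle $i$. It takes finitely many values, but their number is unrestricted.

**Definition 2.1.** A *model* specifies, for each $i$, the distribution of $U_i$ given $(\bar U_{i-1},\bar X_{i-1})$, and a mechanism $Q_i=Q_i(\bar U_i,\bar X_{i-1})$ that generates $X_i$.

The resulting law $P$ of $\bar X_n$ is the *observational law*. An intervention replaces some of the action distributions and leaves everything else unchanged. This is extended stability. Hidden variables may persist across cycles, and may respond to earlier treatments. In §3.3 we also let them arise within a cycle. Expectations and entropies refer to the observational regime unless we say otherwise.

**Condition 2.1 (Entropy bound).** $H(\bar U_n)\le nh$.

For example, suppose a hidden state has $r$ possible values and changes at most $s$ times. Then $H(\bar U_n)\le(s+1)\log(nr)$, however strongly the state affects doctor and patient.

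### 2.3 Regimes and consequences

Fix known functions $g_i(\bar x_{i-1},Q)\in[0,1]^d$, continuous in $Q$. Our target is
$$\theta=\frac1n\sum_{i=1}^n \mathrm E\,g_i(\bar X_{i-1},Q_i).\tag{2}$$
If a coordinate of $g_i$ has the form (1), that coordinate of $\theta$ is the expected loss when $e$ takes over from the doctor for one randomly chosen cycle. The strategy and loss may depend on the whole earlier record.

Taking $d>1$ allows strategies to be compared. Other continuous targets are also covered, such as the least expected loss attainable within a cycle by someone who sees the hidden variables.

**Definition 2.2.** The *identified set* $\mathcal I_n(h)$ is the set of values of $\theta$ over all models that have observational law $P$ and satisfy Condition 2.1.

## 3 The identified set

### 3.1 Splittings

Let $\nu_i$ be the distribution of $X_i$ given $\bar X_{i-1}$ under $P$, defined arbitrarily at histories of probability zero.

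**Definition 3.1.** A *splitting* of $\nu_i$ is a finitely supported distribution $\omega$ on $\mathcal Q$ such that $\sum_Q\omega(Q)p_Q=\nu_i$. Its *yield* and *cost* are
$$\gamma_i=\sum_Q\omega(Q)\,g_i(\bar x_{i-1},Q),\qquad 
c_i=\sum_Q\omega(Q)\,\mathrm{KL}(p_Q\|\nu_i)=H(\nu_i)-\sum_Q\omega(Q)H(p_Q).$$
A *plan* chooses a splitting for every $i$ and $\bar x_{i-1}$.

Costs lie in $[0,\log|\mathcal X|]$. A splitting with a single atom is called *trivial*, and has cost zero.

The convex hull of the points $(p_Q,g_i(\bar x_{i-1},Q),H(p_Q))$, $Q\in\mathcal Q$, is compact. The attainable pairs $(\gamma_i,c_i)$ are an affine image of its slice at $\nu_i$, so they form a compact convex set. By Carathéodory's theorem, each pair is attained with at most $|\mathcal X|+d+1$ atoms. It follows that
$$\mathcal K_n=\Big\{\frac1n\sum_i\mathrm E(\gamma_i,c_i):\ \text{all plans}\Big\}$$
is compact and convex. Define
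$$\mathcal J_n(h)=\{\theta:(\theta,c)\in\mathcal K_n\text{ for some }c\le h\}.$$

Splittings can be chosen separately at each history. The minimax theorem therefore gives the support function of this set:
$$\max_{\theta\in\mathcal J_n(h)}v\cdot\theta=\inf_{\lambda\ge0}\Big\{\lambda h+\frac1n\sum_{i=1}^n\mathrm E\,\Phi_i(v,\lambda)\Big\},\tag{3}$$
where $\Phi_i(v,\lambda)$ is the maximum of $v\cdot\gamma_i-\lambda c_i$ over splittings of $\nu_i$.

By mixing with a plan of cost zero we see that, for $0\le h'<h$,
$$\text{every point of }\mathcal J_n(h)\text{ is within }1-h'/h\text{ of }\mathcal J_n(h').\tag{4}$$

### 3.2 The coding theorem

**Theorem 3.1.** *There is a constant $C$, depending only on $|\mathcal X|$ and $d$, such that the following hold for all $n\ge2$, $h\ge0$, observational laws $P$ and targets (2).*

1. *$\mathcal I_n(h)\subseteq\mathcal J_n(h)$.*
2. *Every point of $\mathcal J_n(h)$ is within $C/n$ of the target of a model whose observational law is exactly $P$, and for which*
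$$H(\bar U_n)\le nh+Cn^{3/4}\log n.$$

*Consequently, for $h>0$, the Hausdorff distance between $\mathcal I_n(h)$ and $\mathcal J_n(h)$ is at most $C(h^{-1}n^{-1/4}\log n+n^{-1})$.*

**Proof.** Given a model, take the conditional law of $Q_i$ given $\bar X_{i-1}$ as a splitting of $\nu_i$. This plan has average yield $\theta$, and
$$\sum_i\mathrm Ec_i=\sum_iI(X_i;\bar U_i\mid\bar X_{i-1})\le\sum_iI(X_i;\bar U_n\mid\bar X_{i-1})=I(\bar X_n;\bar U_n)\le H(\bar U_n).\tag{5}$$
This proves part 1. Part 2 is proved in §4.

For the last assertion, put $h'=h-Cn^{-1/4}\log n$. If $h'\ge0$, combine (4) with part 2 applied at $h'$. Otherwise the asserted bound exceeds 1. It then holds because $\mathcal I_n(h)$ is non-empty, as we see by taking the hidden variables constant. $\square$

### 3.3 Some comments

By the chain rule, the total cost in (5) is a sum with one term for each observed variable $O$:
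$$I(O;\ \text{earlier hidden variables}\mid\text{earlier observed variables}).\tag{6}$$
For actions, these terms measure the failure of sequential randomization. For covariates and responses, they measure the failure of sequential irrelevance. Theorem 3.1 says that, in a long record, a bound on their sum is all that an entropy bound implies about $\theta$.

A plan of cost zero uses only mechanisms with $p_Q=\nu_i$. Under positivity, its yield for a target of the form (1) is the $G$-computation formula for cycle $i$, conditional on the earlier record.

Part 1 remains true for consequences of strategies if hidden variables also arise within cycles, provided their entropy is counted in Condition 2.1. To see this, at the start of each cycle draw a table with an independent entry for each such variable and each configuration of its predecessors. Reading hidden values from this table leaves the law under every regime unchanged. Given the past, the table determines a mechanism $Q_i$. The expected total cost of the resulting plan is again the sum of the terms (6), which is bounded as in (5).

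## 4 Compressing the hidden variables

Carrying out a plan directly would require a new hidden draw in every cycle. The entropy of these draws can far exceed the cost of the plan. We shall let one draw serve for many cycles.

### 4.1 Scripts

A *script* $S$ for $m$ cycles is a deterministic rule assigning a mechanism $S_i(\bar x_{i-1})$ to each cycle and earlier record. Let $P_S$ be the law it generates, and put
$$G(S)=\mathrm E_{P_S}\sum_{i=1}^m g_i\big(\bar X_{i-1},S_i(\bar X_{i-1})\big).$$
Below, $C$ denotes constants depending only on $|\mathcal X|$ and $d$.

**Lemma 4.1.** *Let $1\le m\le n$, $n\ge2$ and $\delta=n^{-2}$. Suppose a plan for a law $P$ on $\mathcal X^m$ has $\sum_ic_i\le B$ along every record of positive probability. Then there are scripts $S_1,\ldots,S_M$, with $\log M\le B+C\sqrt n\log^2n$, such that*
$$\frac1M\sum_jP_{S_j}\le(1+\delta)P\ \text{ pointwise},\qquad
\Big\|\frac1M\sum_jG(S_j)-\mathrm E\sum_i\gamma_i\Big\|\le\frac Cn.\tag{7}$$

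**Proof.** *Step 1: removing small weights.* We may suppose that each splitting has at most $D=|\mathcal X|+d+1$ atoms. Multiply its weights by $1-\delta$, and give weight $\delta$ to a mechanism with law $\nu_i$. Merge with this new atom all atoms of weight less than $\delta$, replacing the group by one mechanism whose law is their mixture.

All weights are now at least $\delta$, so $p_Q\le\nu_i/\delta$ for every atom $Q$. By convexity of $\mathrm{KL}$ the cost has not increased. The yield has moved by at most $(D+1)\delta$. We continue with this modified plan.

*Step 2: a random script.* Put $\ell=\log(1/\delta)\ge1$ and $B'=B+\ell\sqrt n\,(2+\ell)$. Independently for each $(i,\bar x_{i-1})$, draw a mechanism from the corresponding splitting.

We define a script $S$ recursively, together with the ratios $Z_i=P_S(\bar x_i)/P(\bar x_i)$ on the support of $P$. If $Z_{i-1}\le e^{B'}$, the script uses the drawn mechanism. Otherwise it uses a fixed mechanism with law $\nu_i$, and we say that it has *stopped*. After stopping, $Z_i$ remains constant. Off the support of $P$, which it never leaves, the script is arbitrary.

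For a fixed record, each factor $Z_i/Z_{i-1}$ is at most $1/\delta$, and has mean 1 given the earlier draws. Thus
$$0\le Z_m(\bar x_m)\le e^{B'}/\delta,\qquad \mathrm EZ_m(\bar x_m)=1.\tag{8}$$
In particular, if we draw $S$ and then run it, the record has law $P$.

In that experiment let $\xi_i=\log(Z_i/Z_{i-1})$, and condition on the earlier records and the earlier mechanisms used. Before stopping, $\xi_i$ has mean $c_i$ and is at most $\ell$. Since $r\log^2r\le1$ for $0<r\le1$, its second moment is at most $\ell^2+1\le2\ell^2$. After stopping, $\xi_i=0$.

Take $t=1/(\ell\sqrt n)$. Using $e^y\le1+y+y^2$ for $y\le1$, we find that the conditional mean of $e^{t\xi_i}$ is at most $\exp(tc_i+2/n)$. Hence $Z_i^t\exp(-t\sum_{j\le i}c_j-2i/n)$ is a supermartingale, and $\mathrm EZ_m^t\le e^{tB+2}$. By Markov's inequality, the probability of stopping is at most $e^{2-t(B'-B)}=\delta$. Until the script stops, the conditional mean of $g_i$ is $\gamma_i$. Therefore
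$$\Big\|\mathrm EG(S)-\mathrm E\sum_i\gamma_i\Big\|\le n\delta.$$

*Step 3: a codebook.* Draw
$$M=\big\lceil3e^{B'}\delta^{-3}(n\log|\mathcal X|+d)\big\rceil$$
independent copies of $S$. Chernoff's bound states that an average of $M$ independent variables in $[0,b]$, each of mean 1, exceeds $1+\delta$ with probability at most $\exp\{-M\delta^2/(3b)\}$. Apply this to (8), and sum over the at most $|\mathcal X|^n$ records. The first inequality in (7) then fails with probability at most $e^{-d}$.

By Chebyshev's inequality, $M^{-1}\sum_jG(S_j)$ is farther than $n\delta$ from its mean with probability at most $d/(M\delta^2)\le1/3$. Some codebook avoids both failures. Its total error, including that from Step 1, is at most $(D+3)/n$. $\square$

### 4.2 Restoring the observational law

Choose any non-negative weights $\omega_j\le1/\{(1+\delta)M\}$ for $j=1,\ldots,M$, and put $\omega_0=1-\sum_{j\ge1}\omega_j>0$. By (7),
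$$\omega_0^{-1}\Big(P-\sum_{j\ge1}\omega_jP_{S_j}\Big)$$
is a probability distribution. Let $S_0$ be a script that generates it. Since $\sum_{j\ge1}(1/M-\omega_j)=\omega_0$, we obtain
$$\sum_{j=0}^M\omega_jP_{S_j}=P,\qquad
\Big\|\sum_{j=0}^M\omega_jG(S_j)-\mathrm E\sum_i\gamma_i\Big\|\le\frac Cn+m\omega_0.\tag{9}$$

### 4.3 Proof of Theorem 3.1, part 2

Take a plan with the required average yield, and with expected total cost $\Lambda\le\min(nh,n\log|\mathcal X|)$. Its cost may vary greatly between records, so we cut it into pieces of variable length.

Put $B=n^{3/4}\log n$. A piece ends at the first cycle where its accumulated cost reaches $B$, or at cycle $n$. The next piece then begins. Whether cycle $i$ belongs to a given piece is determined by $\bar X_{i-1}$.

Suppose a piece begins after the record $\bar x_s$. Apply Lemma 4.1 to $P(\cdot\mid\bar x_s)$, with $m=n-s$. Use the given plan within the piece, and use trivial splittings and $g_i=0$ afterwards. The total cost is at most $B+\log|\mathcal X|$. Now apply (9) with $\omega_j=1/\{(1+\delta)M\}$, so that $\omega_0\le\delta$.

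Our model draws an index $j\in\{0,\ldots,M\}$ with these weights at the start of the piece, and follows $S_j$ until the piece ends. The variable $U_i$ is this index if a piece starts at cycle $i$, and is blank otherwise.

Whatever the earlier indices were, (9) shows that the record of each piece has its correct conditional law. So the observational law is exactly $P$. Each piece contributes an error of at most $C/n$ to the expected total yield, and there are at most $n$ pieces. The error in the average (2) is thus at most $C/n$.

It remains to bound the entropy. Let $K$ be the number of pieces. Every piece but the last costs at least $B$, so $\mathrm EK\le1+\Lambda/B$. The sequence $\bar U_n$ is determined by $K$, together with the starting time and index of each piece. Hence
$$H(\bar U_n)\le\log n+(1+\Lambda/B)(B+C\sqrt n\log^2n)\le\Lambda+Cn^{3/4}\log n.\qquad\square$$

## 5 Evaluation of the bounds

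To use (3) we need $\Phi_i$. Fix a cycle and its earlier record, and drop them from the notation. Suppose the targets are consequences of strategies $e^1,\ldots,e^d$, with losses $k^1,\ldots,k^d$. Put
$$u(x)=\sum_jv_je^j(x)k^j(x).$$

For $\lambda\ge0$ and $\varphi:\mathcal X\to\mathbb R$, we define $f(z;s)$ by stepping back through the partial records $z$ of the cycle. The extra argument $s\in[0,1]$ is the product of the doctor's action probabilities along $z$. Start with $f(x;s)=u(x)-s\varphi(x)$ at full records. If the next variable after $z$ is an action, put
$$f(z;s)=\max_\pi\Big\{\lambda sH(\pi)+\sum_af\big(z,a;\,s\pi(a)\big)\Big\},\tag{10}$$
maximising over distributions $\pi$. If it is a covariate or the response, put
$$f(z;s)=\lambda s\log\sum_l\exp\{f(z,l;s)/(\lambda s)\},\tag{11}$$
read as $\max_lf(z,l;s)$ when $\lambda s=0$. These two steps replace the two averaging steps of $G$-recursion.

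**Theorem 5.1.** *For targets of the form (1), and every distribution $\nu$ on $\mathcal X$,*
$$\Phi(v,\lambda)=\inf_\varphi\Big\{f(\emptyset;1)+\sum_x\nu(x)\varphi(x)\Big\}-\lambda H(\nu).$$
*The expression in braces is jointly convex in $(\lambda,\varphi)$.*

**Proof.** The function $\nu\mapsto\Phi+\lambda H(\nu)$ is the maximum of a linear function over the slice at $\nu$ of a compact convex set. It is therefore concave and upper semicontinuous, and so is the infimum of its affine majorants. This gives, for any continuous $g$,
$$\Phi+\lambda H(\nu)=\inf_\varphi\Big[\mathrm E_\nu\varphi+\max_Q\big\{v\cdot g(Q)+\lambda H(p_Q)-\mathrm E_{p_Q}\varphi\big\}\Big].\tag{12}$$
The inner maximum is convex in $(\lambda,\varphi)$. It remains to identify it with $f(\emptyset;1)$.

Write $p_Q(x\mid z)$ and $q_Q(x\mid z)$ for the products of the factors that come after $z$. We claim that
$$f(z;s)=\max_Q\Big\{\sum_xq_Q(x\mid z)u(x)+\lambda sH\big(p_Q(\cdot\mid z)\big)-s\sum_xp_Q(x\mid z)\varphi(x)\Big\},$$
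where $x$ runs over extensions of $z$. This holds at full records. At a shorter record, use the chain rule for entropy, and maximise separately in each branch.

An action probability multiplies $p_Q$ but not $q_Q$, which gives (10). A covariate probability multiplies both, which gives
$$\max_q\Big\{\lambda sH(q)+\sum_lq(l)f(z,l;s)\Big\}.$$
This last maximum is (11). $\square$

## 6 A given hidden process

### 6.1 Only the entropy rate matters

The hidden variables of §4 were designed for the purpose. One might hope that knowing the actual hidden process, say a slowly switching Markov chain, would give narrower bounds. We now show that in the limit it does not.

Let $\mu$ be the law of a stationary ergodic process on a finite alphabet, with entropy rate $h=\lim H(\bar U_n)/n$. A *$\mu$-model* is one in which $U_i$, given $(\bar U_{i-1},\bar X_{i-1})$, has distribution $\mu(\cdot\mid\bar U_{i-1})$. The hidden process is thus exogenous. Let $\mathcal I_n(\mu)$ be the set of values of $\theta$ over $\mu$-models with observational law $P$.

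**Condition 6.1.** The record $(X_i)$ is stationary and ergodic under $P$, and $g_i(\bar x_{i-1},Q)=g(Q)$ for a fixed continuous function $g$.

Extend the record to negative times, and let $\nu$ be the random distribution $P(X_0=\cdot\mid X_{-1},X_{-2},\ldots)$. Write $\mathcal K(\nu)$ for the set of yield–cost pairs of its splittings, and $\Phi(v,\lambda;\nu)$ for the corresponding maximum in (3). Let $\mathcal K$ be the compact convex set whose support function is the expectation of that of $\mathcal K(\nu)$. Define $\mathcal J(h)$ from $\mathcal K$ as in §3.1. As in (3),
$$\max_{\theta\in\mathcal J(h)}v\cdot\theta=\inf_{\lambda\ge0}\big\{\lambda h+\mathrm E\,\Phi(v,\lambda;\nu)\big\}.\tag{13}$$

**Theorem 6.1.** *Suppose Condition 6.1 holds, and $\mu$ is stationary and ergodic on a finite alphabet, with entropy rate $h>0$. Then $\mathcal I_n(\mu)$ and $\mathcal I_n(h)$ both converge to $\mathcal J(h)$ in Hausdorff distance.*

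**Proof.** *The outer limit.* By martingale convergence, $\nu_i$ converges in distribution to $\nu$. By Lemma A.1, $\mathcal K(\cdot)$ is continuous. So the support functions of $\mathcal K_n$ converge to that of $\mathcal K$, and $\mathcal K_n\to\mathcal K$.

Each of these sets contains a point of cost zero. Mixing as in (4) shows that $\mathcal J_n(h_n)\to\mathcal J(h)$ whenever $h_n\to h>0$. Theorem 3.1 now gives $\mathcal I_n(h)\to\mathcal J(h)$. It also gives $\mathcal I_n(\mu)\subseteq\mathcal J_n(H(\bar U_n)/n)$. Since $\mathcal J(h)$ is compact, it remains to approximate each point of a dense subset of it by $\mu$-models, for all large $n$.

*A continuous plan.* Consider continuous maps $\nu\mapsto(\gamma(\nu),c(\nu))\in\mathcal K(\nu)$. Their expectations form a convex subset of $\mathcal K$. We show that it is dense.

For $z\in\mathbb R^{d+1}$ and $R>0$, take the point of $\mathcal K(\nu)$ nearest to $Rz$ in Euclidean distance. It depends continuously on $\nu$. It maximises $z\cdot y-|y|^2/(2R)$, and so comes within $O(1/R)$ of maximising $z\cdot y$. The subset therefore has the same support function as $\mathcal K$, which proves density.

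Using (4) again, it is enough to approximate $\mathrm E\gamma(\nu)$ for a continuous map with $\mathrm Ec(\nu)<h$. Choose $\mathrm Ec(\nu)<h'<h''<h$, and take a plan with yield $\gamma(\nu_i)$ and cost $c(\nu_i)$.

*Blocks.* Divide time into blocks of $m$ cycles. Within each block, change to trivial splittings as soon as the accumulated cost would exceed $h'm$. Let $\beta_m$ be the limit superior, over successive blocks, of the probability of such a change. Martingale convergence and the ergodic theorem give $\beta_m\to0$.

For each block and each earlier record, apply Lemma 4.1 with $n=m$ and $B=h'm$. For large $m$ this supplies $M\le e^{h''m}$ scripts.

*Selecting a script.* In block 1 use trivial splittings. In block $b\ge2$, select a script by a function of the hidden values in block $b-1$. Choose this function by Lemma A.2, with target weights $1/\{(1+m^{-2})M\}$, conditionally on the hidden values up to block $b-2$ and the record up to block $b-1$. For the index 0, use the remainder script of §4.2.

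The record up to block $b-1$ was generated using hidden values only up to block $b-2$. By exogeneity, conditioning on this record does not change the conditional law of hidden block $b-1$. So Lemma A.2 does give the conditional weights of the scripts. By (9), each block has its correct conditional law, and the observational law is exactly $P$.

The remainder script has expected weight at most $m^{-2}+\varepsilon_m$, where $\varepsilon_m\to0$. Thus
$$\limsup_{n\to\infty}\|\theta-\mathrm E\gamma(\nu)\|\le\beta_m+\varepsilon_m+Cm^{-2},$$
which can be made as small as we wish. $\square$

**Example 6.1 (Explaining away an association).** Let the cycles be independent copies of a pair $(A,Y)$. Let $g(Q)$ be the largest total variation distance, under $Q$, between the response distributions for two actions. A splitting has yield zero just when none of its mechanisms has any treatment effect. Such splittings correspond to representations of the law of $(A,Y)$ as a mixture of product laws.

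Hence $0\in\mathcal J(h)$ if and only if $h$ is at least the *common information* of Wyner (1975). This is the minimum of $I(V;A,Y)$ over variables $V$ that make $A$ and $Y$ conditionally independent.

Suppose $A$ is a fair coin, and $P(Y=1\mid A)$ equals $0.6$ or $0.4$. With $H_2$ the binary entropy function, Wyner's formula gives
$$\log2+H_2(0.4)-2H_2\big\{(1-\sqrt{0.2})/2\big\}\approx0.187.$$
By comparison, $I(A;Y)\approx0.020$. A symmetric two-state hidden Markov chain with switching probability $1/25$ has entropy rate $0.168$, and cannot explain this association away, however it acts. With switching probability $1/20$ the rate is $0.199$, and the average treatment effect can then tend to zero. $\square$

### 6.2 A single record

There is a law $F$ on infinite records such that $\mathrm{KL}(P_{\bar X_n}\|F_{\bar X_n})=o(n)$ for every stationary $P$. A suitable mixture of Markov laws of all orders has this property (Ryabko, 1984). Let $\widehat{\mathcal J}_n(h)$ be the set whose support function is
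$$\inf_{\lambda\ge0}\Big\{\lambda h+\frac1n\sum_i\Phi(v,\lambda;F_i)\Big\},\qquad F_i=F(\cdot\mid\bar X_{i-1}).$$
This depends only on the observed record.

**Theorem 6.2.** *Under the assumptions of Theorem 6.1, $\widehat{\mathcal J}_n(h)\to\mathcal J(h)$ in probability. Moreover, for any sequence of $\mu$-models with observational law $P$, the distance from the patient's own average $n^{-1}\sum_ig(Q_i)$ to $\mathcal J(h)$ tends to zero in probability.*

**Proof.** The chain rule and Pinsker's inequality give $n^{-1}\sum_i\mathrm E\|F_i-\nu_i\|\to0$. By martingale convergence and the ergodic theorem, the averages of any continuous function of $F_i$, or of $\nu_i$, therefore converge in probability to its expectation at $\nu$. Apply this to the support functions of $\mathcal K(\cdot)$. It follows that $n^{-1}\sum_i\mathcal K(F_i)\to\mathcal K$, and the first assertion follows by mixing as in (4).

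For the second, fix $v$, $\lambda\ge0$ and $\epsilon>0$. By (12), continuity and compactness, we can choose functions $\varphi_i$, determined by $\nu_i$ and taken from a fixed finite list, such that
$$v\cdot g(Q)+\lambda H(p_Q)\le\mathrm E_{p_Q}\varphi_i\ \text{ for all }Q,\qquad
\mathrm E_{\nu_i}\varphi_i\le\Phi(v,\lambda;\nu_i)+\lambda H(\nu_i)+\epsilon.$$
Each of $\sum_i\mathrm E_{p_{Q_i}}\varphi_i$ and $\sum_i\mathrm E_{\nu_i}\varphi_i$ differs from $\sum_i\varphi_i(X_i)$ by a martingale with variance $O(n)$. Likewise,
$$\sum_iH(p_{Q_i})=-\sum_i\log p_{Q_i}(X_i)+o_P(n).$$
Now $\mu(\bar U_n)\prod_ip_{Q_i}(X_i)\le P(\bar X_n)$. The Shannon–McMillan theorem, applied to both $\mu$ and $P$, yields
$$\frac1n\sum_iH(p_{Q_i})\ge\mathrm EH(\nu)-h-o_P(1).$$
Combining these facts,
$$\frac1n\sum_iv\cdot g(Q_i)\le\lambda h+\mathrm E\,\Phi(v,\lambda;\nu)+\epsilon+o_P(1).$$
The result follows from (13), since finitely many half-spaces approximate $\mathcal J(h)$ to any desired accuracy. $\square$

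## 7 Sustained strategies

Treatment need not come in natural cycles. In this section $X_i=(A_i,Y_i)$ is a single stage, where $Y_i$ includes any covariates and incurs a loss $k(Y_i)\in[0,1]$. Fix a strategy $e_i(a\mid\bar x_{i-1})$, and define
$$\psi_w=\frac1n\sum_{i=1}^n\mathrm E\big\{k(Y_i);\ e\text{ takes over at stage }\max(1,i-w+1)\big\}.$$
Thus $\psi_w$ is the consequence of following $e$ for a window of $w$ stages. For $w\ge n$ it equals $\psi_n$, the average loss from following $e$ throughout.

### 7.1 Windows of fixed length

Group the stages into cycles of length $m$, where $m$ divides $n$. For each cycle, define the target to be $1/m$ times the sum of the consequences of the windows lying inside it. In each such consequence the mechanism runs undisturbed until the window opens. Let $\mathcal J^{(m)}$ be the set $\mathcal J_{n/m}(mh)$ for this grouped problem.

**Corollary 7.1.** *Fix $w$, $m$ and $h>0$. Under Condition 2.1, the identified set for $\psi_w$ is within Hausdorff distance $w/m+o(1)$ of $\mathcal J^{(m)}$ as $n\to\infty$, uniformly in $P$ and $e$.*

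**Proof.** Fewer than $w$ windows are omitted per cycle, so in every model the grouped target is within $w/m$ of $\psi_w$. By §3.3 the grouped target lies in $\mathcal J^{(m)}$. Conversely, every model for the grouped problem is also a model for the original one. Now apply Theorem 3.1. $\square$

### 7.2 The whole horizon

An entropy bound alone cannot control $\psi_n$ well. One hidden bit could determine the doctor's first action, and overruling him could change the patient permanently. We therefore limit the effect of remote actions, and also quantify positivity.

**Condition 7.1 (Overlap).** For some $\kappa\ge2$, we have $e_i(a\mid\bar x_{i-1})\le\kappa P(A_i=a\mid\bar x_{i-1})$ at every history of positive probability.

**Condition 7.2 (Forgetting).** For some $0<\rho<1$, we have $|\psi_n-\psi_w|\le\rho^w$ for every $w\ge1$.

Hu and Wager (2023) study a related balance between overlap and forgetting, which governs estimation error when the actions are unconfounded. Here it governs identification. Put
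$$\tau=\frac{\log(1/\rho)}{\log(\kappa/\rho)}.$$
Let $\psi^G_w$ be the analogue of $\psi_w$ computed from $P$ by $G$-recursion over each window, conditioning on the entire earlier record.

**Theorem 7.2.** *Let $0<h\le1$.*

1. *Under Conditions 2.1 and 7.1, $|\psi_w-\psi_w^G|\le18\kappa^wh$. If Condition 7.2 is also imposed, the identified set for $\psi_n$ has width at most $38h^\tau/\rho$.*
2. *For every $\kappa\ge2$ there are a law $P$ and a strategy $e$, satisfying Condition 7.1, with the following properties as $n\to\infty$. Under Condition 2.1, the identified set for $\psi_w$ has width at least $\frac16\min(1,\kappa^wh)-o(1)$. Under Conditions 2.1 and 7.2, that for $\psi_n$ has width at least $\rho h^\tau/6-o(1)$.*

**Proof of part 1.** Fix a window $t,\ldots,i$. Let $b_s$ be the distribution of $A_s$ given $\bar X_{s-1}$, and $\pi_s$ its distribution given $(\bar U_s,\bar X_{s-1})$.

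Let $V_s$ be the true expectation of $k(Y_i)$, given $(\bar U_s,\bar X_{s-1})$, when $e$ is followed from stage $s$. Let $f_s$ be the corresponding value from $G$-recursion, a function of $\bar X_{s-1}$. Write $V_s(a)$ and $f_s(a)$ for these values when $A_s=a$ is specified. Undefined values of $f$ are chosen in $[0,1]$. Put $D=V-f$, so that $|D|\le1$, $D_{i+1}=0$ and $D_s=\sum_ae_s(a)D_s(a)$.

We start with the telescoping identity familiar from doubly robust estimation (Bang and Robins, 2005). Let $W_s=\prod_{j=t}^se_j(A_j)/b_j(A_j)$, with $W_{t-1}=1$. Both $V_{s+1}-V_s(A_s)$ and $f_{s+1}-f_s(A_s)$ have mean zero given $(\bar X_{s-1},A_s)$. Hence $\mathrm E(W_sD_{s+1})=\mathrm E\{W_sD_s(A_s)\}$, and, with $0/0=0$,
$$\mathrm ED_t=\sum_{s=t}^i\mathrm E\Big[W_{s-1}\sum_a\frac{e_s(a)}{b_s(a)}\{b_s(a)-\pi_s(a)\}D_s(a)\Big].\tag{14}$$

Define $\alpha_s^2=\mathrm E\sum_a\{\sqrt{b_s(a)}-\sqrt{\pi_s(a)}\}^2$. Let $\beta_s^2$ be the mean squared total variation distance between the laws of $Y_s$ given $(\bar U_s,\bar X_{s-1},A_s)$ and given $(\bar X_{s-1},A_s)$. The Hellinger and Pinsker inequalities give
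$$\alpha_s^2+2\beta_s^2\le I_s:=I(X_s;\bar U_s\mid\bar X_{s-1}).$$

Put $d_s=\|D_s(A_s)\|_2$, where $\|\cdot\|_2$ is the root mean square. Conditioning on the next response gives the first inequality below. The second follows from $e_s\le\kappa b_s$, Jensen's inequality and the triangle inequality, using $|D|\le1$:
$$d_s\le\beta_s+\|D_{s+1}\|_2,\qquad \|D_s\|_2\le\sqrt\kappa\,(\alpha_s+d_s).$$
With $r_s=\kappa^{(s-t+1)/2}$, iteration yields
$$r_sd_s\le\sum_{j\ge s}r_j\beta_j+\sum_{j>s}r_j\alpha_j.$$

Next, $|b-\pi|\le(\sqrt b-\sqrt\pi)^2+2|\sqrt b-\sqrt\pi|\sqrt\pi$. By the Cauchy–Schwarz inequality, term $s$ of (14) is therefore at most $r_s^2(\alpha_s^2+2\alpha_sd_s)$ in absolute value. Write $x=\sum_sr_s\alpha_s$, $y=\sum_sr_s\beta_s$ and $R=\sum_{j=1}^w\kappa^{j/2}$. Then
$$|\mathrm ED_t|\le x^2+2xy\le\tfrac32(x^2+2y^2)\le\tfrac32R\sum_sr_sI_s.$$
Since $r_s\le\kappa^{(w-i+s)/2}$, each $I_s$ receives total weight at most $R$ when we sum over windows. So (5) gives
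$$|\psi_w-\psi_w^G|\le\tfrac32R^2h\le\tfrac32(1-2^{-1/2})^{-2}\kappa^wh\le18\kappa^wh.$$

Now let $w_*$ be the least positive integer with $\kappa^{w_*}h\ge\rho^{w_*}$. Then
$$\rho^{w_*}\le h^\tau\le\rho^{w_*-1}.\tag{15}$$
If $w_*=1$, the asserted width exceeds 1. Otherwise, Condition 7.2 gives
$$|\psi_n-\psi^G_{w_*-1}|\le19\rho^{w_*-1}\le19h^\tau/\rho.$$

**Proof of part 2.** Under $P$, let all variables be binary and independent, with $P(A_i=1)=1/\kappa$ and $P(Y_i=1)=1/2$. Take $k(y)=y$, and let $e$ always choose action 1.

Fix $w$ and $0<\phi\le1$. Put $\ell=\lfloor\kappa^w/2\rfloor\ge\kappa^w/4$. Among the stages after $w$, mark
$$K=\min\big\{\lfloor\phi(n-w)/\ell\rfloor,\ \lfloor nh/\log2\rfloor\big\}$$
disjoint segments of length $\ell$. Call a segment *quiet* if no run of $w$ consecutive actions equal to 1 ends in it. Under $P$ this has probability at least $1-\ell\kappa^{-w}\ge1/2$.

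Let $U_1$ list the quiet segments, and draw it from its distribution under $P$. There are no other hidden variables, so the entropy is at most $K\log2\le nh$. The doctor draws his actions from their conditional law given $U_1$.

Responses are fair coins, with one exception. If a run of $w$ ones ends at a stage in a listed segment, the response there is 1 in one model and 0 in another. The exception never arises observationally, so both models have observational law $P$.

Let $\eta$ be the expected fraction of stages in listed segments. Then
$$\phi\ge\eta\ge\frac{K\ell}{2n}\ge\frac16\min(\phi,\kappa^wh)-o(1).$$
For $j\ge w$, the two models have $\psi_j=(1\pm\eta)/2$. For $j<w$, the value of $\psi_j$ in each model lies between $1/2$ and that model's $\psi_w$.

Taking $\phi=1$ proves the first assertion. For the second take $w=w_*$ and $\phi=\rho^{w_*}$. Both models then satisfy Condition 7.2, and (15) gives $\eta\ge\rho h^\tau/6-o(1)$. $\square$

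The case $n=w=1$ of part 1 is the bound of order $h$ for a single treatment mentioned in §1.

## 8 Discussion

### 8.1 What has been achieved?

Sequential randomization and sequential irrelevance each say that certain terms (6) vanish. We have shown that the sum of all these terms has an operational meaning. It is, to first order, enough hidden entropy to reproduce a model's observational law exactly and its average consequences approximately. This turns an entropy bound into an asymptotically sharp sensitivity analysis for any finite collection of dynamic strategies. In particular, applying (3) to a contrast shows when one strategy can be preferred to another in spite of confounding.

### 8.2 The assumptions

Like stability, Condition 2.1 cannot be checked from observational data alone, since every $P$ has a model with no hidden variables. It must be defended from knowledge of what the doctor might know and how quickly that changes.

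Sharpness is relative to unrestricted mechanisms, and the models we construct use long memories and vary over time. If short memory or time-homogeneity is assumed, our outer bounds remain valid, but we have not shown that they remain sharp.

### 8.3 Other problems

We do not claim that the rate $n^{-1/4}\log n$ is optimal. For strategies sustained over the whole horizon, we have found the worst-case width only up to factors depending on $\rho$. The recursion of §5 still visits every partial record of a cycle, so it is practical only for short cycles. Continuous observables would need a different covering argument.

## Appendix A. Two lemmas

**Lemma A.1.** *For a fixed continuous $g$, the set $\mathcal K(\nu)$ is a continuous function of $\nu$ in Hausdorff distance.*

**Proof.** Let $\mathcal C$ be the compact convex hull of the points $(p_Q,g(Q),H(p_Q))$. Then
$$\mathcal K(\nu)=\{(\gamma,H(\nu)-\eta):(\nu,\gamma,\eta)\in\mathcal C\}.$$
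Suppose $\nu^j\to\nu$. By compactness, every limit of points of $\mathcal K(\nu^j)$ lies in $\mathcal K(\nu)$.

Conversely, since $\mathcal X$ is finite, there are $\delta_j\downarrow0$ with $\nu^j\ge(1-\delta_j)\nu$. Given a splitting of $\nu$, multiply its weights by $1-\delta_j$, and add one atom of weight $\delta_j$ to obtain a splitting of $\nu^j$. Its yield and cost converge to those of the given splitting. $\square$

The next lemma adapts the interval method of Han and Hoshi (1997).

**Lemma A.2.** *Let $\mu$ be stationary and ergodic on a finite alphabet, with entropy rate $h>c\ge0$. There are numbers $\varepsilon_m\to0$, and functions $\Delta_{s,m}(\bar u_s)$ with $\mathrm E\Delta_{s,m}(\bar U_s)\le\varepsilon_m$ for all $s\ge0$, having the following property. Take any $\bar u_s$ of positive probability, and any non-negative $\omega_1^*,\ldots,\omega_M^*$ with sum at most 1 and $M\le e^{cm}$. Then some function $J$ of $(U_{s+1},\ldots,U_{s+m})$, with values in $\{0,\ldots,M\}$, satisfies*
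$$\omega_j:=\mu(J=j\mid\bar u_s)\le\omega_j^*\quad(j\ge1),\qquad\sum_{j\ge1}(\omega_j^*-\omega_j)\le\Delta_{s,m}(\bar u_s).$$

**Proof.** Choose $c<c'<c''<h$, and write $V=(U_{s+1},\ldots,U_{s+m})$. Partition $[0,1)$ into intervals of lengths $\mu(v\mid\bar u_s)$. Starting again from 0, lay out consecutive intervals of lengths $\omega_j^*$. Put $J(v)=j$ if the interval for $v$ is contained in the $j$th of these, and $J(v)=0$ if there is no such $j$.

Then $\omega_j\le\omega_j^*$. The deficit comes from at most $M$ values of $V$, whose intervals straddle an endpoint. It is thus at most
$$\Delta_{s,m}(\bar u_s)=e^{-(c'-c)m}+\mu\big\{\mu(V\mid\bar u_s)>e^{-c'm}\,\big|\,\bar u_s\big\}.$$
The expectation of the last term is at most
$$\mu\{\mu(V)>e^{-c''m}\}+\mu\Big\{\log\frac{\mu(V\mid\bar U_s)}{\mu(V)}>(c''-c')m\Big\}.$$
The first probability does not depend on $s$, and tends to zero by the Shannon–McMillan theorem. The positive part of the logarithm has mean at most
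$$I(V;\bar U_s)+1\le H(\bar U_m)-mh+1=o(m).$$
By Markov's inequality, the second probability also tends to zero, uniformly in $s$. $\square$

## References

Arkhangelsky, D. and Hirshberg, D. (2023). Large-sample properties of the synthetic control method under selection on unobservables. arXiv:2311.13575.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics* **61**, 962–973.

Blackwell, M. and Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Cuff, P. (2016). Soft covering with high probability. *Proc. IEEE International Symposium on Information Theory*.

Dawid, A. P. and Didelez, V. (2010). Identifying the consequences of dynamic treatment strategies: A decision-theoretic overview. *Statistics Surveys* **4**, 184–231.

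Gossner, O. and Tomala, T. (2007). Secret correlation in repeated games with imperfect monitoring. *Mathematics of Operations Research* **32**, 413–424.

Gossner, O. and Vieille, N. (2002). How to play with a biased coin? *Games and Economic Behavior* **41**, 206–226.

Han, T. S. and Hoshi, M. (1997). Interval algorithm for random number generation. *IEEE Transactions on Information Theory* **43**, 599–611.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* **39**, 752–772.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* **51**, 1561–1585.

Jiang, Z., Wei, L. and Kocaoglu, M. (2023). Approximate causal effect identification under weak confounding. arXiv:2306.13242.

Kumar, G. R., Li, C. T. and El Gamal, A. (2014). Exact common information. *Proc. IEEE International Symposium on Information Theory*.

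Manski, C. F. (1990). Nonparametric bounds on treatment effects. *American Economic Review* **80**, 319–323.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* **7**, 1393–1512.

Ryabko, B. Ya. (1984). Twice-universal coding. *Problems of Information Transmission* **20**, 173–177.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* **21**, 163–179.

Yu, L. and Tan, V. Y. F. (2020). On exact and ∞-Rényi common informations. *IEEE Transactions on Information Theory* **66**, 3366–3406.
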